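\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Pn}{\mathsf{P}_n}
\newcommand{\Bn}{\mathsf{B}_n}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Q}{\mathbb{Q}}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Nonparametric Inference on Upward Rank Mobility Curves by Reduction to Independent Trials}
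\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{upward rank mobility curve} gives the probability that a child outranks the parents, as a function of parental rank and covariates. Because ranks are computed from the sample, the observed indicators of upward movement are dependent, and inference has been developed one estimator at a time. We reduce the problem to binary regression with independent responses. Under boundedness and Lipschitz conditions, the relative entropy between the entire vector of indicators and independent Bernoulli trials stays bounded as the sample size $n$ grows, whatever the covariates. Under an additional continuity condition, every regular limit theorem for binary regression at a rate slower than $\sqrt n$ holds unchanged with estimated ranks. Overwriting slightly more than $\sqrt n$ indicators at random removes the remaining discrepancy in total variation. Arbitrary dominance tests, confidence bands, and minimax estimators for independent trials then keep their level, coverage, and risk.
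\end{abstract}

\section{Introduction}
\label{sec:intro}

How likely is a child to rise above the parents' place in the income distribution, and how does this chance differ across groups? Bhattacharya and Mazumder (2011) measure it by the probability of an upward move among families in a given income class. Lai, Shih, and Chen (2025) shrink the class to a single parental rank and obtain the upward rank mobility curve. When ranks refer to the whole population, the curves of two groups can be compared point by point, which leads to their notion of upward mobility dominance.

If population ranks were observed, this would be a binary regression problem, for which there is a large supply of adaptive estimators, bandwidth rules, confidence bands, and tests. In practice ranks are estimated, so whether one child is recorded as moving up depends on every income in the sample. The effect does not vanish. Under perfect mobility, the number of recorded upward moves has only half the asymptotic variance that independent trials would give. Each procedure has therefore needed its own theory. Lai et al.\ (2025) use a Bernstein estimator for the unconditional curve, assuming three derivatives of the copula. For group comparisons and uniform inference they turn to a correctly specified distribution regression.

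This paper describes the joint law of all the recorded moves, and so treats all procedures based on them at once. There are three main results. First, the relative entropy between the recorded moves and independent Bernoulli trials is bounded by a constant that depends neither on the sample size nor on the number of covariates (Theorem~\ref{thm:kl}). Every convergence rate in probability for binary regression is thus a convergence rate for the mobility curve. Second, the law of the recorded moves is close in total variation to a finite \emph{signed} mixture of Bernoulli models whose curves differ from the true one by $O(n^{-1/2})$ (Theorem~\ref{thm:mix}). This transfers regular limit distributions. Third, a small randomization turns the signed mixture into an ordinary one (Theorem~\ref{thm:dither}). This transfers the guarantees of procedures about which nothing else is known. A converse shows that, locally and apart from finitely many directions, the full incomes are no more informative about the curve than independent trials (Proposition~\ref{pro:converse}).

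The closest earlier work accounts for estimated ranks in particular statistics. Besides the two papers above, it includes Janssen, Swanepoel, and Veraverbeke (2016) on copula derivatives, Chetverikov and Wilhelm (2023) on rank-rank regressions, and Yang, Zhuang, and Song (2026) on tests of conditional dominance. Those results describe a given statistic. Ours approximate the law of the underlying binary vector, whose dimension grows in proportion to $n$.

A second related literature concerns approximate independence. Han and Niles-Weed (2024) bound the divergence between uniformly permuted independent data and an i.i.d.\ sample. When parent and child incomes are independent, our indicators form the excedance set of a uniform permutation. Its law is the steady state of an open exclusion process (see Corteel and Williams, 2007), whose entropy is studied by Derrida, Lebowitz, and Speer (2007) and Bodineau and Dagallier (2022). Those arguments use exchangeability or the structure of the exclusion process, and neither is available for a general copula with covariates.

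Our proofs borrow several ideas. Hiding one observation among others is inspired by Feldman, McMillan, and Talwar (2021), and the reweighting that makes two observations exchangeable is that of Tibshirani et al.\ (2019). Eldan (2018) and Austin (2019) relate gradients of low complexity to mixtures of product measures, in transportation distance. Signed mixtures appear in finite de Finetti theorems (Kerns and Sz\'ekely, 2006), and our randomization is a form of randomized response (Warner, 1965).

Section~\ref{sec:urmc} sets up the problem and gives the entropy bound. Section~\ref{sec:transfer} develops the transfer of inference. Section~\ref{sec:bench} examines perfect mobility, Section~\ref{sec:dom} constructs a dominance test, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:proof}.

\section{Upward Rank Mobility Curves and Independent Trials}
\label{sec:urmc}

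\subsection{Definition}

Parental income $Y_0$ and child income $Y_1$ have continuous distribution functions $F_0$ and $F_1$, and $X$ is a covariate in a standard Borel space $\cX$. The population ranks are $U=F_0(Y_0)$ and $V=F_1(Y_1)$. Write $F(v|s,x)=\Prob(V\le v\,|\,U=s,X=x)$. Fix $\tau\in[0,1)$ and an interval $\cS=[a,b]\subseteq[0,1-\tau]$ with $a<b$. The conditional upward rank mobility curve is
\[
u(s,x)\equiv\Prob(V>U+\tau\,|\,U=s,X=x)=1-F(s+\tau|s,x),\qquad s\in\cS.
\]
A constant $X$ gives the unconditional curve.

We observe $n$ independent families and number them in increasing order of parental income. Family $i$ has sample parental rank $s_i=i/n$ and covariate $X_i$, and its child has rank $R_i\in\{1,\dots,n\}$ among all children. The recorded upward moves are
\[
Z_i\equiv1\{R_i/n>s_i+\tau\},\qquad i\in I_n\equiv\{i\ge1:s_i\in\cS,\ i+n\tau\le n-1\}.
\]
Let $\X=(X_1,\dots,X_n)$, and let $\Pn$ be the conditional law of $Z=(Z_i)_{i\in I_n}$ given $\X$.

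For a curve $w:\cS\times\cX\to[0,1]$, let $\Bn(w)$ be the law of independent Bernoulli variables with means $w(s_i,X_i)$, $i\in I_n$. We write $\Prob_w$ and $\E_w$ when $\X$ has its actual distribution and $Z$ is then drawn from $\Bn(w)$. The symbols $\Prob$ and $\E$ refer to the actual data. Relative entropy is denoted by $\KL$, and $\|\cdot\|_1$ is the total variation norm, the sum of the absolute masses.

\subsection{Approximate Independence}

\begin{asm}
\label{asm:bound}
For some $\delta>0$, let $\cS'=[a-\delta,b+\delta]\cap[0,1]$ and $\cT=[a+\tau-\delta,b+\tau+\delta]\cap[0,1]$. There is $M<\infty$ such that, for all $v\in\cT$, $s,s'\in\cS'$, and $x\in\cX$:
\begin{enumerate}
\item[(i)] The law $F(\cdot|s,x)$ has a density on $\cT$, with $1/M\le f(v|s,x)\le M$.
\item[(ii)] $F(v|s,x)\ge v/M$ and $1-F(v|s,x)\ge(1-v)/M$.
\item[(iii)] $|F(v|s,x)-F(v|s',x)|\le M\sqrt{v(1-v)}\,|s-s'|$.
\end{enumerate}
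\end{asm}

The marginal income distributions are unrestricted apart from continuity. Without covariates, the assumption holds for the Gaussian, Clayton, and Gumbel copulas whenever $0<a<b<1-\tau$. It holds on the entire range $[0,1-\tau]$ if the copula density is positive and continuously differentiable on the closed unit square.

\begin{thm}
\label{thm:kl}
Under Assumption~\ref{asm:bound}, there is a constant $K=K(\tau,a,b,\delta,M)$ such that, for every $n$ and every $I\subseteq I_n$,
\[
\E\KL\bigl(\Pn^I\,\big\|\,\Bn^I(u)\bigr)\le K\,\frac{|I|}{n},
\]
where the superscript denotes the marginal law of $(Z_i)_{i\in I}$. In particular, every event $A$ determined by $(\X,Z)$ satisfies
\begin{equation}
\label{eq:contig}
\Prob(A)\le\frac{K+\log2}{\log(1/\Prob_u(A))}.
\end{equation}
\end{thm}

\begin{rmk}
By \eqref{eq:contig}, any statement that holds with probability tending to one for independent trials does so for the recorded moves. This covers consistency, $O_p$ rates, and high-probability oracle inequalities for a cross-validated bandwidth or number of income classes. No stability of the estimator is required. It may be a tree, a neural network, or the result of a specification search.
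\end{rmk}

\begin{rmk}
By Pinsker's inequality, any fixed set of $o(n)$ indicators is asymptotically indistinguishable from independent trials. A statistic computed from a shrinking window of parental ranks therefore needs no correction for estimated ranks.
\end{rmk}

\section{Transfer of Inference}
\label{sec:transfer}

Uniform bands and dominance tests use all the indicators, and \eqref{eq:contig} does not preserve their nominal level. This section gives the finer approximation that they need.

\subsection{Asymptotic Properties}

\begin{asm}
\label{asm:cont}
The set $\cX$ is a compact, possibly finite, subset of a Euclidean space. The derivative $\dot F=\partial F/\partial s$ exists, and $F$, $f$, and $\dot F$ are continuous on $\cT\times\cS'\times\cX$ with modulus of continuity $\omega$.
\end{asm}

The examples above satisfy this assumption too. Below, \emph{uniformly} means uniformly over all distributions satisfying both assumptions with the same $(\tau,a,b,\delta,M,\cX,\omega)$. Put $\sigma^2(s)=(s+\tau)(1-s-\tau)$, and let $\cH$ be the set of polynomials in $(s,x)$ that are divisible by $\sigma^2(s)$. For $h\in\cH$ and large $n$, the curve $u+h/\sqrt n$ takes values in $[0,1]$.

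\begin{thm}
\label{thm:mix}
Suppose Assumptions~\ref{asm:bound} and~\ref{asm:cont} hold. For every $\varepsilon>0$ there are $h_1,\dots,h_J\in\cH$ and constants $K_\varepsilon,n_\varepsilon$ such that, for $n\ge n_\varepsilon$,
\[
\E\Bigl\|\Pn-\sum_{j=1}^J\pi_{nj}\,\Bn\bigl(u+h_j/\sqrt n\bigr)\Bigr\|_1\le\varepsilon
\]
for some weights $\pi_{nj}=\pi_{nj}(\X)\in[-K_\varepsilon,K_\varepsilon]$. The polynomials and the constants can be chosen uniformly.
\end{thm}

Thus the whole effect of estimating the ranks can be expressed through smooth perturbations of the curve of order $n^{-1/2}$. A statistic that does not respond to such perturbations is unaffected.

\begin{cor}
\label{cor:regular}
Suppose Assumptions~\ref{asm:bound} and~\ref{asm:cont} hold, and let $W_n=W_n(\X,Z)$ take values in $\mathbb R^k$. If, for every $h\in\cH$, the law of $W_n$ under $\Bn(u+h/\sqrt n)$ converges weakly in probability to the same nonrandom law $\mathcal L$, then $W_n\Rightarrow\mathcal L$ for the actual data.
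\end{cor}

For example, take $W_n=r_n(\widehat u-u)(s,x)$ or $W_n=r_n\|\widehat u-u\|_\infty-c_n$, with $r_n=o(\sqrt n)$. Replacing $u$ by $u+h/\sqrt n$ changes $W_n$ by $o(1)$. The hypothesis therefore asks only that the limit theorem for independent trials be regular, that is, valid along these local alternatives.

\subsection{Arbitrary Procedures}

Many procedures are known only to satisfy an inequality, such as a bound on size or risk. A signed mixture does not preserve inequalities. We deal with this by randomization.

Enumerate the monomials in $(s,x)$ as $p_1,p_2,\dots$, and define the random curve
\begin{equation}
\label{eq:g}
g=g_0+\sum_{k\ge1}\mu_k\zeta_kp_k,
\end{equation}
where the $\zeta_k$ are independent and uniform on $[-1,1]$. The continuous function $g_0$ and the constants $\mu_k>0$ are arbitrary, provided that $\sum_k\mu_k\|p_k\|_\infty<\infty$ and $0\le g\le1$. Given $\rho_n\in[0,1]$, proceed in two steps:
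\begin{enumerate}
\item[(i)] Draw $g$ once, independently of the data.
\item[(ii)] Independently for each $i$, keep $Z_i$ with probability $1-\rho_n$, and otherwise overwrite it by a Bernoulli draw with mean $g(s_i,X_i)$.
\end{enumerate}
Call the result $Z^*$, and let $\Pn^*$ be its conditional law given $\X$. The subsequent analysis uses only $(\X,Z^*)$.

\begin{thm}
\label{thm:dither}
Suppose Assumptions~\ref{asm:bound} and~\ref{asm:cont} hold and $\sqrt n\rho_n\to\infty$. Then, uniformly,
\begin{equation}
\label{eq:dither}
\E\Bigl\|\Pn^*-\int\Bn\bigl((1-\rho_n)u+\rho_ng\bigr)\,\Prob(\mathrm dg)\Bigr\|_1\to0.
\end{equation}
\end{thm}

Up to a vanishing error, the modified indicators are independent trials for a random curve within $\rho_n$ of the truth. This curve is a convex combination of $u$ and $g$, so it obeys every convex restriction that they share.

\begin{cor}
\label{cor:any}
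Under the conditions of Theorem~\ref{thm:dither}, let $\cU$ be a convex set of curves that contains $u$ and, almost surely, $g$. In each inequality below, the procedure on the left is applied to $(\X,Z^*)$. The remainders vanish uniformly, and do not depend on the procedure.
\begin{enumerate}
\item[(i)] Every test $\phi_n$ satisfies $\E\phi_n\le\sup_{w\in\cU}\E_w\phi_n+o(1)$.
\item[(ii)] Every band $[\underline u_n,\overline u_n]$ satisfies
\[
\Prob(\underline u_n-\rho_n\le u\le\overline u_n+\rho_n)\ge\inf_{w\in\cU}\Prob_w(\underline u_n\le w\le\overline u_n)-o(1).
\]
\item[(iii)] Let $\Lambda$ be a bounded Lipschitz loss, let $\|\cdot\|$ be a seminorm bounded by $\|\cdot\|_\infty$, and suppose $r_n\rho_n\to0$. Every estimator $\widehat u$ satisfies
\[
\E\Lambda(r_n\|\widehat u-u\|)\le\sup_{w\in\cU}\E_w\Lambda(r_n\|\widehat u-w\|)+o(1).
\]
\end{enumerate}
\end{cor}

\begin{rmk}
The set $\cU$ may be a H\"older or Sobolev ball, the set of decreasing curves, or a dominance hypothesis. It suffices to take $g_0$ satisfying the restrictions strictly and to let the $\mu_k$ be small and decrease quickly. The single choice $\rho_n=n^{-1/2}\log n$ serves for every rate $r_n=o(\sqrt n/\log n)$. Part (iii) has no multiplicative loss, so it preserves minimax constants as well as rates.
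\end{rmk}

\subsection{A Converse}

The indicators discard the size of each move. The next result limits what can be gained by keeping it.

\begin{pro}
\label{pro:converse}
Suppose there are no covariates, $0<a<b<1-\tau$, and the copula density $c$ is positive and continuous on $(0,1)^2$. For every $\varepsilon>0$ there are $\eta>0$, smooth functions $e_1,\dots,e_J$, and a Markov kernel with the following property. Let $\Delta$ be any measurable function vanishing outside $\cS$, with $|\Delta|\le\eta$ and $\int\Delta e_j=0$ for all $j$. Given a uniform $U$ and, when $U\in\cS$, a Bernoulli trial with mean $u(U)+(1+\varepsilon)\Delta(U)$, the kernel produces $V$ such that $(U,V)$ has uniform margins and mobility curve $u+\Delta$.
\end{pro}

The kernel does not depend on $\Delta$. Hence any lower bound for binary regression with uniform design that is proved with such perturbations also applies to the mobility curve, with the perturbations divided by $1+\varepsilon$. This is so even if all incomes and both marginal distributions are known.

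\section{Benchmark Study}
\label{sec:bench}

Perfect mobility shows that the qualifications in Section~\ref{sec:transfer} are needed.

\begin{pro}
\label{pro:sharp}
Let $Y_0$ and $Y_1$ be independent, with no covariates, $\tau=0$, and $\cS=[0,1]$. Then $n^{-1/2}\sum_i\{Z_i-u(s_i)\}$ converges in law to $N(0,1/12)$ under $\Pn$ and to $N(0,1/6)$ under $\Bn(u)$. If $\sqrt n\rho_n$ is bounded, the left side of \eqref{eq:dither} has a positive lower limit.
\end{pro}

The two normal limits are classical. They imply that the relative entropy of the full vector in Theorem~\ref{thm:kl} does not tend to zero, and that Corollary~\ref{cor:regular} fails if its hypothesis is imposed only at $h=0$. They also explain the negative weights in Theorem~\ref{thm:mix}, since an ordinary mixture of shifts of $N(0,1/6)$ cannot be more concentrated than $N(0,1/6)$. The last assertion shows that the condition $\sqrt n\rho_n\to\infty$ is sharp.

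\section{Application to Mobility Dominance}
\label{sec:dom}

Let $X\in\{0,1\}$ label two groups. Consider the hypothesis that $u(s,1)\ge u(s,0)$ on $\cS$. We maintain that $u(\cdot,1)$ is nonincreasing, the shape that Lai et al.\ (2025) report for the pooled U.S.\ curve. These restrictions define a convex set $\cU$. It contains the random curve \eqref{eq:g} if $g_0(s,x)=(2+4x-s)/8$ and the monomial $s^kx^l$ has amplitude $2^{-k-l-6}$.

We use a matched sign test, in the spirit of Hore et al.\ (2025). Using only $\X$, form disjoint pairs $(i,j)$ with $i<j$, $X_i=1$, and $X_j=0$. For $w\in\cU$,
\[
w(s_i,1)\ge w(s_j,1)\ge w(s_j,0).
\]
Under $\Bn(w)$, given which pairs have $Z_i\ne Z_j$, the signs $Z_j-Z_i$ of those pairs are therefore independent and positive with probability at most one half. Take any statistic that is nondecreasing in these signs, such as their largest standardized sum over all intervals of parental ranks. Reject when it exceeds its $(1-\alpha)$ quantile under fair signs. This test has level at most $\alpha$ under every $\Bn(w)$ with $w\in\cU$.

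By Corollary~\ref{cor:any}(i), the same test applied to $Z^*$ has asymptotic level at most $\alpha$, uniformly. It needs no link function, bandwidth, or estimate of the copula density. By Theorem~\ref{thm:dither}, its power is, up to $o(1)$, an average of its power for independent trials at curves within $\rho_n$ of $u$.

\section{Conclusion}
\label{sec:conc}

Although each recorded upward move depends on the whole sample, the moves together stay within bounded relative entropy of independent trials. Their remaining dependence acts only through perturbations of the curve of order $n^{-1/2}$, and a vanishing amount of randomization removes it. The methods of binary regression are therefore available for both unconditional and conditional mobility curves.

Our analysis concerns one value of $\tau$ at a time, and it excludes the endpoints of the rank distribution when the copula density is unbounded there. Theorems~\ref{thm:mix} and~\ref{thm:dither} give no rate of convergence, so their accuracy at survey sample sizes remains to be assessed.

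\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

\textsc{Austin, T.} (2019): ``The structure of low-complexity Gibbs measures on product spaces,'' \emph{Annals of Probability}, 47, 4002--4023.

\textsc{Bhattacharya, D. and B. Mazumder} (2011): ``A nonparametric analysis of black-white differences in intergenerational income mobility in the United States,'' \emph{Quantitative Economics}, 2, 335--379.

\textsc{Bodineau, T. and B. Dagallier} (2022): ``Large deviations for out of equilibrium correlations in the symmetric simple exclusion process,'' arXiv:2212.11561.

\textsc{Chetverikov, D. and D. Wilhelm} (2023): ``Inference for rank-rank regressions,'' arXiv:2310.15512.

\textsc{Corteel, S. and L. K. Williams} (2007): ``Tableaux combinatorics for the asymmetric exclusion process,'' \emph{Advances in Applied Mathematics}, 39, 293--310.

\textsc{Derrida, B., J. L. Lebowitz, and E. R. Speer} (2007): ``Entropy of open lattice systems,'' arXiv:0704.3742.

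\textsc{Eldan, R.} (2018): ``Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations,'' \emph{Geometric and Functional Analysis}, 28, 1548--1596.

\textsc{Feldman, V., A. McMillan, and K. Talwar} (2021): ``Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling,'' \emph{IEEE Symposium on Foundations of Computer Science}.

\textsc{Han, Y. and J. Niles-Weed} (2024): ``Approximate independence of permutation mixtures,'' arXiv:2408.09341.

\textsc{Hoeffding, W.} (1951): ``A combinatorial central limit theorem,'' \emph{Annals of Mathematical Statistics}, 22, 558--566.

\textsc{Hore, R., J. A. Soloff, R. F. Barber, and R. J. Samworth} (2025): ``Testing conditional independence under isotonicity,'' preprint.

\textsc{Janssen, P., J. Swanepoel, and N. Veraverbeke} (2016): ``Bernstein estimation for a copula derivative with application to conditional distribution and regression functionals,'' \emph{TEST}, 25, 351--374.

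\textsc{Kerns, G. J. and G. J. Sz\'ekely} (2006): ``De Finetti's theorem for abstract finite exchangeable sequences,'' \emph{Journal of Theoretical Probability}, 19, 589--608.

\textsc{Lai, T.-C., J.-H. Shih, and Y.-H. Chen} (2025): ``Nonparametric and semiparametric estimation of upward rank mobility curves,'' arXiv:2509.23174.

\textsc{Shorack, G. R. and J. A. Wellner} (1986): \emph{Empirical Processes with Applications to Statistics}, Wiley.

\textsc{Tibshirani, R. J., R. F. Barber, E. J. Cand\`es, and A. Ramdas} (2019): ``Conformal prediction under covariate shift,'' \emph{Advances in Neural Information Processing Systems}, 32.

\textsc{Warner, S. L.} (1965): ``Randomized response: A survey technique for eliminating evasive answer bias,'' \emph{Journal of the American Statistical Association}, 60, 63--69.

\textsc{Yang, W., W. Zhuang, and X. Song} (2026): ``Testing conditional stochastic dominance via copula derivatives,'' arXiv:2609.21622.
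\par\endgroup

\appendix
\section{Proofs}
\label{sec:proof}

\subsection*{Preliminaries}

The letter $K$ denotes constants that depend only on $(\tau,a,b,\delta,M)$ and may change from line to line. Let $V_{(1)}<\dots<V_{(n)}$ be the ordered population ranks of the children. For $i\in I_n$ put
\[
t_i=s_i+\tau,\qquad\sigma_i^2=t_i(1-t_i),\qquad q_i=u(s_i,X_i),\qquad k_i=\lfloor nt_i\rfloor,\qquad T_i=V_{(k_i)}.
\]
Then $1\le k_i\le n-1$, $n\sigma_i^2\ge1/2$, and $Z_i=1\{V_i>T_i\}$. Let $\cG$ be the $\sigma$-field generated by $(U_j,X_j)_{j\le n}$. Given $\cG$, the $V_j$ are independent with laws $F(\cdot|U_j,X_j)$. Let $\cF_i$ be generated by $\X$ and $(Z_j)_{j\ne i}$, and set
\[
m_i=\E[Z_i|\cF_i]-q_i.
\]

With $\ell=(b-a)/5$, define
\begin{align*}
\cR_1&=\{j\in I_n:s_j\le a+\ell\},&A_1&=(a+\tau+2\ell,1],\\
\cR_2&=\{j\in I_n:s_j\ge a+4\ell\},&A_2&=[0,a+\tau+3\ell].
\end{align*}
We take $n$ large enough that each $\cR_r$ has at least $1+n/K$ elements. For smaller $n$, the bound of Lemma~\ref{lem:moment} below holds by enlarging $K$.

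Let $\Omega$ be the event that $|U_i-s_i|$ and $|T_i-t_i|$ are less than $\min(\delta,\ell)$ for all $i\in I_n$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\Prob(\Omega^c)\le Ke^{-n/K}$. On $\Omega$,
\begin{equation}
\label{eq:hide}
j\in\cR_1,\ V_j\in A_1\ \Longrightarrow\ Z_j=1;\qquad j\in\cR_2,\ V_j\in A_2\ \Longrightarrow\ Z_j=0.
\end{equation}

Replace each $V_j\notin\cT$ by an independent uniform draw from its component of $[0,1]\setminus\cT$, while keeping the original $Z$. The new $V_{(k)}$ are still uniform order statistics, $\Omega$ is unchanged, and $Z_i=1\{V_i>T_i\}$ still holds on $\Omega$. For $s\in\cS'$ the new conditional density, again written $f(\cdot|s,x)$, lies in $[1/K,K]$ on all of $[0,1]$. In particular,
\begin{equation}
\label{eq:var}
\sigma_i^2/K\le q_i(1-q_i)\le K\sigma_i^2.
\end{equation}
Under Assumption~\ref{asm:cont}, this density is continuous in $(s,x)$ with modulus $K\omega$, for every $v\in[0,1]$.

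For $j\in I_n$ write $f_j=f(\cdot|U_j,X_j)$ and $S_j(t)=\int_t^1f_j$. If some $U_j$ with $j\in I_n$ lies outside $\cS'$, set all $f_j\equiv1$ instead. The auxiliary variables in Lemmas~\ref{lem:moment} and~\ref{lem:low} are bounded by powers of $n$. Hence $\Omega^c$ makes an exponentially small contribution to their moments, which we absorb in the stated bounds.

Let $N_i$ count the $V_j$ between $t_i$ and $T_i$, so that $N_i\le|k_i-\#\{j:V_j\le t_i\}|+1$. The standard moment bounds for binomial variables and uniform order statistics (Shorack and Wellner, 1986, Chapter 11) give
\begin{equation}
\label{eq:order}
\|T_i-t_i\|_{L^8}+\|V_{(k_i+1)}-t_i\|_{L^8}+\|N_i/n\|_{L^8}\le\frac{K\sigma_i}{\sqrt n},\qquad\|U_i-s_i\|_{L^8}\le\frac K{\sqrt n}.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:kl}}

By \eqref{eq:hide}, child $i$ can exchange incomes with many other children without altering any indicator other than $Z_i$. The first lemma turns this into an identity.

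Fix $i\in I_n$ and let $\beta_i=1_{A_1\cap A_2}/\int_{A_1\cap A_2}f_i$. For a function $\psi$ on $[0,1]$, put $\psi_1=\psi1_{A_1}$ and $\psi_2=\psi-\psi_1$, so that $\psi_r$ vanishes outside $A_r$. Define
\begin{align*}
\nu_r(\psi)&=\frac1{|\cR_r\setminus\{i\}|}\sum_{j\in\cR_r\setminus\{i\}}\frac{f_i(V_j)}{f_j(V_j)}\psi(V_j)-\int\psi f_i,\\
\Gamma(\psi)&=\sum_{r=1}^2\bigl\{\beta_i(V_i)\nu_r(\psi_r)-\psi_r(V_i)\nu_r(\beta_i)\bigr\}.
\end{align*}

\begin{lem}
\label{lem:swap}
Let $\psi$ satisfy $|\psi|\le K$ and $\int\psi f_i=0$. It may depend on $\cG$ and on the order statistics $V_{(k)}$. Let $H$ be a bounded function of $(U_j,X_j,V_j)_{j\le n}$ that changes by at most $\kappa$ when two of the $V_j$ are exchanged. Then
\[
\E\bigl|\E[1_\Omega H\{\psi(V_i)-\Gamma(\psi)\}\,|\,\cF_i]\bigr|\le K\kappa.
\]
\end{lem}

\begin{proof}
For $j\in\cR_r\setminus\{i\}$ put
\[
D_j=\frac{f_i(V_j)}{f_j(V_j)}\bigl\{\psi_r(V_i)\beta_i(V_j)-\beta_i(V_i)\psi_r(V_j)\bigr\}.
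\]
Averaging over $j$ and summing over $r$ gives $\psi(V_i)-\Gamma(\psi)$, because $\int\beta_if_i=1$ and $\int\psi f_i=0$.

Let $G$ be $\cF_i$-measurable with $|G|\le1$. Condition on $\cG$ and on all children other than $i$ and $j$. The conditional mean of $G1_\Omega HD_j$ is
\[
\iint G1_\Omega H\,\bigl\{\psi_r(v)\beta_i(v')-\beta_i(v)\psi_r(v')\bigr\}f_i(v)f_i(v')\,\mathrm dv\,\mathrm dv'.
\]
The term in braces is antisymmetric in $(v,v')$ and vanishes unless $v,v'\in A_r$. Exchanging $v$ and $v'$ preserves the order statistics, and hence $\Omega$. On $\Omega$ it preserves $Z_l$ for $l\ne i,j$, and by \eqref{eq:hide} it preserves $Z_j$ when $v,v'\in A_r$. So $G1_\Omega$ is symmetric wherever the term in braces is nonzero. Only the antisymmetric part of $H$ contributes, and the integral is at most $K\kappa$ in absolute value. Taking the supremum over $G$ completes the proof.
\end{proof}

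\begin{lem}
\label{lem:moment}
For $p\in\{2,4\}$ and $i\in I_n$, $\E|m_i|^p\le K\sigma_i^2n^{-p/2}$.
\end{lem}

\begin{proof}
Let $\psi^t=1_{(t,1]}-S_i(t)$. Lemma~\ref{lem:swap} with $H=1$ and $\psi=\psi^{T_i}$ gives
\begin{equation}
\label{eq:xi}
m_i=\E[\xi_i|\cF_i],\qquad\xi_i=1_\Omega\bigl\{\Gamma(\psi^{T_i})+S_i(T_i)-q_i\bigr\}+1_{\Omega^c}(Z_i-q_i).
\end{equation}
By Jensen's inequality it suffices to bound the three kinds of terms in $\xi_i$.

First, on $\Omega$, Assumption~\ref{asm:bound} gives $|S_i(T_i)-q_i|\le K|T_i-t_i|+K\sigma_i|U_i-s_i|$. By \eqref{eq:order}, its $L^4$ norm is at most $K\sigma_i/\sqrt n$.

Second, given $\cG$, $\nu_r(\psi_r^{t_i})$ is an average of bounded, independent, centered variables with variances at most $K\sigma_i^2$. Its fourth moment is at most $K(\sigma_i^4n^{-2}+\sigma_i^2n^{-3})\le K\sigma_i^4n^{-2}$. Also,
\[
|\nu_r(\psi_r^{T_i}-\psi_r^{t_i})|\le K(N_i/n+|T_i-t_i|).
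\]
Hence $\|\beta_i(V_i)\nu_r(\psi_r^{T_i})\|_{L^4}\le K\sigma_i/\sqrt n$.

Third, let $T_i'$ be the $k_i$th smallest of $(V_j)_{j\ne i}$. It equals $V_{(k_i)}$ or $V_{(k_i+1)}$, and $V_i>T_i$ if and only if $V_i>T_i'$. Therefore
\[
|\psi^{T_i}(V_i)|\le|1\{V_i>T_i'\}-S_i(t_i)|+K|T_i-t_i|.
\]
Given $\cG$ and $(V_j)_{j\ne i}$, the first term has mean at most $K\sigma_i^2+K|T_i'-t_i|$. The variable $\nu_r(\beta_i)$ does not involve $V_i$ and has $L^8$ norm at most $K/\sqrt n$. Since $|\psi^{T_i}|\le1$, the Cauchy--Schwarz inequality and \eqref{eq:order} give
\[
\E|\psi^{T_i}(V_i)\nu_r(\beta_i)|^p\le K(\sigma_i^2+\sigma_i/\sqrt n)\,n^{-p/2}\le K\sigma_i^2n^{-p/2}.\qedhere
\]
\end{proof}

For $i\in I$, let $q_i'$ be the conditional mean of $Z_i$ given $\X$ and $(Z_j)_{j\in I,\,j<i}$. Then $q_i'-q_i$ is a conditional expectation of $m_i$. The chain rule, the bound of relative entropy by the $\chi^2$ divergence, \eqref{eq:var}, and Lemma~\ref{lem:moment} give
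\[
\E\KL\bigl(\Pn^I\,\big\|\,\Bn^I(u)\bigr)\le\sum_{i\in I}\E\frac{(q_i'-q_i)^2}{q_i(1-q_i)}\le K\sum_{i\in I}\frac{\E m_i^2}{\sigma_i^2}\le K\frac{|I|}n.
\]
Take $I=I_n$ and apply the data processing inequality to $1_A$. This yields $\Prob(A)\log(1/\Prob_u(A))-\log2\le K$, which is \eqref{eq:contig}.\hfill\qed

\subsection*{Proof of Theorem~\ref{thm:mix}}

We first show that the vector $(m_i)$ lies close to a space of bounded dimension. This vector is essentially the gradient of the log likelihood ratio, so the likelihood ratio will vary in only boundedly many directions. All limits in this proof are uniform.

\begin{lem}
\label{lem:low}
For every $\varepsilon>0$ there are $h_1,\dots,h_d\in\cH$ such that, for large $n$, there are functions $\theta_1,\dots,\theta_d$ of $(\X,Z)$ with $\E\theta_k^2\le K$ and
\[
\sum_{i\in I_n}\sigma_i^{-2}\,\E\Bigl(m_i-n^{-1/2}\sum_{k=1}^d\theta_kh_k(s_i,X_i)\Bigr)^2\le\varepsilon.
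\]
\end{lem}

\begin{proof}
Fix $\gamma>0$. In Steps 1--3 we consider only indices with $\sigma_i^2\ge\gamma$, and $\approx$ means that the difference tends to zero in $L^2$, uniformly over these indices. We repeatedly use that a variable bounded in $L^4$ and tending to zero in probability is $\approx0$.

For a bounded $\cG$-measurable function $\phi$ on $[0,1]$, put
\[
\G_r(\phi)=\sqrt n\Bigl\{\frac1{|\cR_r|}\sum_{j\in\cR_r}\frac{\phi(V_j)}{f_j(V_j)}-\int\phi\Bigr\}.
\]
Its conditional second moment given $\cG$ is at most $K\int\phi^2$. Call a variable \emph{stable} if it is bounded by $K\sqrt n$, has $L^4$ norm at most $K$, and changes by at most $K/\sqrt n$ when two of the $V_j$ are exchanged. If $|\phi|\le K$, then $\G_r(\phi)$ is stable. Moreover, for such $\phi$ and any stable $H$,
\begin{equation}
\label{eq:decouple}
\E\Bigl[H\Bigl\{\phi(V_i)-\int\phi f_i\Bigr\}\,\Big|\,\cF_i\Bigr]\approx0.
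\end{equation}
Indeed, $\Gamma(\phi-\int\phi f_i)$ has $L^2$ norm at most $K/\sqrt n$, so Lemma~\ref{lem:swap} bounds the $L^1$ norm of the left side by $K/\sqrt n$.

\emph{Step 1: linearization.} We have $\sqrt n\,\Gamma(\psi^{T_i})\approx\sqrt n\,\Gamma(\psi^{t_i})$. Both sides are bounded in $L^4$, and $\psi^{T_i}(V_i)-\psi^{t_i}(V_i)\to0$ in probability. It remains to see that $\sqrt n\,\nu_r(\psi_r^{T_i}-\psi_r^{t_i})\to0$ in probability.

The part involving $S_i$ is $O_p(|T_i-t_i|)$. For the part involving $1_{(t,1]}$, cover $|t-t_i|\le C/\sqrt n$ by a finite grid of mesh $\eta/\sqrt n$. At each grid point the increment from $t_i$ has conditional variance $O(n^{-1/2})$. Between grid points the empirical average is monotone in $t$ and its mean is Lipschitz, so the additional error is at most $K\eta$. Let $n\to\infty$, then $\eta\to0$, and then $C\to\infty$, using \eqref{eq:order}.

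For $|\phi|\le K$ we also have $\sqrt n\,\nu_r(\phi)=\G_r(f_i\phi)+O(n^{-1/2})$. Substitute this into \eqref{eq:xi}, and use \eqref{eq:decouple} to replace $\beta_i(V_i)$ and $\psi_r^{t_i}(V_i)$ by their means under $f_i$. We obtain $\sqrt n\,m_i\approx\E[H_i|\cF_i]$, where
\[
H_i=\sum_{r=1}^2\G_r(\phi_{ir})+\sqrt n\,\{S_i(T_i)-q_i\},\qquad\phi_{ir}=f_i\cdot\Bigl(\psi_r^{t_i}-\beta_i\int\psi_r^{t_i}f_i\Bigr).
\]

\emph{Step 2: a common conditioning.} The variable $H_i$ is stable, and $Z_i-q_i-\psi^{t_i}(V_i)\to0$ in probability. So \eqref{eq:decouple} gives $\E[H_i(Z_i-q_i)|\cF_i]\approx0$. Since $m_i\to0$ in probability, $\Cov(H_i,Z_i|\cF_i)\to0$ in probability, while $\Var(Z_i|\cF_i)\ge\gamma/K$ with probability tending to one. On that event, as $Z_i$ is binary,
\[
\E[H_i|\X,Z]-\E[H_i|\cF_i]=\frac{\Cov(H_i,Z_i|\cF_i)}{\Var(Z_i|\cF_i)}\,(Z_i-q_i-m_i).
\]
The left side is bounded in $L^4$. Hence $\sqrt n\,m_i\approx\E[H_i|\X,Z]$.

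\emph{Step 3: discretization.} Let $\Q_0(s)=\sqrt n(U_{\lfloor ns\rfloor}-s)$ and $\Q_1(t)=\sqrt n(V_{(\lfloor nt\rfloor)}-t)$, with $U_0=V_{(0)}=0$. Differences of uniform order statistics have beta laws, so $\E(\Q_j(t)-\Q_j(t'))^2\le K(|t-t'|+1/n)$. Define $\phi_r^{s,x}$ like $\phi_{ir}$, with $f(\cdot|s,x)$ and $s+\tau$ in place of $f_i$ and $t_i$. Put
\[
\Theta(s,x)=\sum_{r=1}^2\G_r(\phi_r^{s,x})-f(s+\tau|s,x)\,\Q_1(s+\tau)-\dot F(s+\tau|s,x)\,\Q_0(s).
\]
Assumption~\ref{asm:cont}, the mean value theorem, and \eqref{eq:order} give $H_i\approx\Theta(s_i,X_i)$.

Take finite $\eta$-nets of $\cS$ and $\cX$, with continuous partitions of unity subordinate to the balls of radius $2\eta$. Let $(s^k,x^k)_{k\le d}$ be the product net and $(e_k)_{k\le d}$ the product partition. By Jensen's inequality,
\begin{multline*}
\E\Bigl(\Theta(s_i,X_i)-\sum_ke_k(s_i,X_i)\Theta(s^k,x^k)\Bigr)^2\\
\le\E\sum_ke_k(s_i,X_i)\bigl(\Theta(s_i,X_i)-\Theta(s^k,x^k)\bigr)^2\le K\{\eta+\omega(6\eta)^2\}+o(1).
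\end{multline*}
For the terms in $\G_r$, the last bound follows by conditioning on $\cG$. For the increments of $\Q_0$ and $\Q_1$, it follows by first summing over the net of $\cX$, which removes $X_i$ from the weights. Setting $\theta_k=\E[\Theta(s^k,x^k)|\X,Z]$, we have $\E\theta_k^2\le K$ and
\begin{equation}
\label{eq:net}
\E\Bigl(\sqrt n\,m_i-\sum_k\theta_ke_k(s_i,X_i)\Bigr)^2\le K\{\eta+\omega(6\eta)^2\}+o(1).
\end{equation}

\emph{Step 4: endpoints and polynomials.} Let $e_0:\cS\to[0,1]$ be continuous, equal to zero where $\sigma^2\le\gamma$ and to one where $\sigma^2\ge2\gamma$. At most $K\gamma n$ indices have $e_0(s_i)\ne1$, so Lemma~\ref{lem:moment} gives
\[
\sum_i\sigma_i^{-2}(1-e_0(s_i))^2\,\E m_i^2\le K\gamma.
\]
Choose $\gamma$ to make this small, and then $\eta$ to make the bound in \eqref{eq:net}, divided by $\gamma$, small. Finally, approximate each continuous function $e_0e_k/\sigma^2$ uniformly by a polynomial, and let $h_k$ be $\sigma^2$ times that polynomial.
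\end{proof}

The next lemma concerns independent two-valued variables $\tilde Z_i$ with mean zero and variance one. A function $\varphi$ of them can be written as $\varphi=\E_i\varphi+\tilde Z_i\partial_i\varphi$, where $\E_i$ integrates out $\tilde Z_i$ and $\partial_i\varphi$ does not involve $\tilde Z_i$. Put $\nabla\varphi=(\partial_i\varphi)_i$. For a symmetric $k$-tensor $\Phi$ with Euclidean norm $|\Phi|$, let
\[
\cM_k(\Phi)=\sum_{i_1,\dots,i_k\text{ distinct}}\Phi(i_1,\dots,i_k)\tilde Z_{i_1}\cdots\tilde Z_{i_k}.
\]
Forms of different degrees are orthogonal. Also $\E\cM_k(\Phi)^2\le k!|\Phi|^2$, with equality if $\Phi$ vanishes whenever two indices agree.

\begin{lem}
\label{lem:walsh}
Let $\Pi$ be an orthogonal projection and $N\ge1$. There are symmetric $k$-tensors $\Psi_k$ over the range of $\Pi$, with $k!|\Psi_k|^2\le\E\varphi^2$, such that
\[
\E\Bigl(\varphi-\sum_{k=0}^N\cM_k(\Psi_k)\Bigr)^2\le\E|(I-\Pi)\nabla\varphi|^2+N^{-1}\E|\nabla\varphi|^2.
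\]
\end{lem}

\begin{proof}
Expand $\varphi=\sum_k\cM_k(\Phi_k)$, with $\Phi_k$ symmetric and vanishing whenever two indices agree. Then $\partial_i\varphi=\sum_kk\,\cM_{k-1}(\Phi_k(i,\cdot))$. So, for any matrix $B$,
\[
\E|B\nabla\varphi|^2=\sum_{k\ge1}k\cdot k!\,|B_{(1)}\Phi_k|^2,
\]
where $B_{(l)}$ acts on the $l$th index. Put $\Psi_k=\Pi^{\otimes k}\Phi_k$. The projections $\Pi_{(l)}$ commute, and $\Phi_k$ is symmetric, so
\[
|\Phi_k-\Psi_k|^2\le\sum_{l\le k}|(I-\Pi)_{(l)}\Phi_k|^2=k\,|(I-\Pi)_{(1)}\Phi_k|^2.
\]
Use $B=I-\Pi$ for the degrees $k\le N$ and $B=I$ for the degrees $k>N$.
\end{proof}

We now prove the theorem. Let $L=\mathrm d\Pn/\mathrm d\Bn(u)$, $\varsigma_i^2=q_i(1-q_i)$, $\tilde Z_i=(Z_i-q_i)/\varsigma_i$, and $\mathbf m=(m_i/\varsigma_i)_i$.

\emph{Step 1: truncation.} For $\lambda\in(0,1)$ put $\varphi=L/(1+\lambda L)$. Since $\Prob_u(L>\lambda^{-1/2})\le\sqrt\lambda$, inequality \eqref{eq:contig} gives
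\[
\E_u(L-\varphi)=\E\frac{\lambda L}{1+\lambda L}\le\sqrt\lambda+\frac K{\log(1/\lambda)}.
\]
Fix $\lambda$ so that this is at most $\varepsilon/4$. Note that $\E_u[\varphi^2|\X]\le1/\lambda$.

\emph{Step 2: the gradient.} Let $\bar L_i=\E_iL$, and set $m_i=0$ where $\bar L_i=0$. The values of $L$ at $Z_i=1$ and $Z_i=0$ are
\[
L_i^1=\bar L_i\Bigl(1+\frac{m_i}{q_i}\Bigr),\qquad L_i^0=\bar L_i\Bigl(1-\frac{m_i}{1-q_i}\Bigr).
\]
Therefore $\partial_i\varphi=\chi_im_i/\varsigma_i$, where $\chi_i=\bar L_i/\{(1+\lambda L_i^0)(1+\lambda L_i^1)\}$. Put $\chi=L/(1+\lambda L)^2$. We have $\chi_i^2\le\bar L_i/\lambda$ and $\chi^2\le L/\lambda$. In particular, Lemma~\ref{lem:moment} gives $\E_u|\nabla\varphi|^2\le\E|\mathbf m|^2/\lambda\le K/\lambda$. We claim that
\begin{equation}
\label{eq:grad}
\E_u|\nabla\varphi-\chi\mathbf m|^2\to0.
\end{equation}
For any $\gamma>0$, the coordinates with $\sigma_i^2<\gamma$ contribute at most $K\gamma/\lambda$. The events $|m_i|>n^{-1/4}$ contribute at most $K\lambda^{-1}\sqrt n\sum_i\sigma_i^{-2}\E m_i^4=o(1)$. In the remaining case $L_i^0$ and $L_i^1$ equal $\bar L_i(1+o(1))$, so $\chi=\chi_i(1+o(1))$, and the contribution is $o(1)$. This proves \eqref{eq:grad}.

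\emph{Step 3: projection.} For $h\in\cH$ put $\mathbf y(h)=n^{-1/2}(h(s_i,X_i)/\varsigma_i)_i$. Given $\varepsilon'>0$, Lemma~\ref{lem:low} and \eqref{eq:var} provide $h_1,\dots,h_d$ with $\E|\mathbf m-\mathbf y(\sum_k\theta_kh_k)|^2\le\varepsilon'$.

Consider the linear map $z\mapsto\mathbf y(\sum_kz_kh_k)$ on $\mathbb R^d$, which depends on the data only through $\X$. Let $\Pi$ project onto the span of its left singular vectors with singular value at least $\sqrt{\varepsilon'/d}$. Since $\E\sum_k\theta_k^2\le Kd$, we have $\E|(I-\Pi)\mathbf m|^2\le K\varepsilon'$. By \eqref{eq:grad} and $\chi^2\le L/\lambda$,
\[
\E_u|(I-\Pi)\nabla\varphi|^2\le K\varepsilon'/\lambda+o(1).
\]
The range of $\Pi$ has an orthonormal basis of at most $d$ vectors $\mathbf y(\sum_kz_kh_k)$ with $|z|\le\sqrt{d/\varepsilon'}$.

Apply Lemma~\ref{lem:walsh} given $\X$, with $\varepsilon'$ small and $N$ large. For large $n$ this gives $\E_u|\varphi-\sum_{k\le N}\cM_k(\Psi_k)|\le\varepsilon/4$, with $|\Psi_k|\le\lambda^{-1/2}$. Expand $\Psi_k$ in the orthonormal basis and use the polarization identity. This writes $\Psi_k$ as a linear combination of tensors $\mathbf y(h)^{\otimes k}$ with $|\mathbf y(h)|\le k$. The number of terms, their coefficients, and the coordinates of each $h$ in $h_1,\dots,h_d$ are bounded independently of $n$ and $\X$.

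\emph{Step 4: finite differences.} For bounded $t$, such $h$, and large $n$,
\[
L_{th}\equiv\frac{\mathrm d\Bn(u+th/\sqrt n)}{\mathrm d\Bn(u)}=\prod_i\bigl(1+t\,y_i(h)\tilde Z_i\bigr)=\sum_{k\ge0}\frac{t^k}{k!}\cM_k(\mathbf y(h)^{\otimes k}).
\]
Given $\X$, the $k$th form has $L^2$ norm at most $\sqrt{k!}\,|\mathbf y(h)|^k$. Hence, as $t\to0$,
\[
\cM_k(\mathbf y(h)^{\otimes k})=t^{-k}\sum_{l=0}^k(-1)^{k-l}\binom klL_{lth}+O(t)
\]
in $L^2$, uniformly in $n$ and $\X$. Fix $t$ so small that the total error is at most $\varepsilon/4$.

We have approximated $L$ within $3\varepsilon/4$ in $L^1(\Prob_u)$ by a combination of boundedly many $L_h$ with bounded weights. Each $h$ lies in a fixed bounded subset of the span of $h_1,\dots,h_d$. On that set, Pinsker's inequality and \eqref{eq:var} give $\E_u[|L_h-L_{h'}|\,|\,\X]\le K\|(h-h')/\sigma\|_\infty$ for large $n$. Rounding each $h$ to a fixed, sufficiently fine finite net costs at most $\varepsilon/4$. The elements of the net are the polynomials in the theorem.\hfill\qed

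\subsection*{Proof of Corollary~\ref{cor:regular}}

Let $\phi$ be bounded and continuous with $\int\phi\,\mathrm d\mathcal L=0$. By Theorem~\ref{thm:mix}, for large $n$,
\[
|\E\phi(W_n)|\le\varepsilon\|\phi\|_\infty+K_\varepsilon\sum_{j=1}^J\E\Bigl|\int\phi(W_n)\,\mathrm d\Bn(u+h_j/\sqrt n)\Bigr|.
\]
The sum tends to zero by hypothesis, and $\varepsilon$ is arbitrary.\hfill\qed

\subsection*{Proof of Theorem~\ref{thm:dither} and Corollary~\ref{cor:any}}

Given $\X$, let $\mathcal D$ be the Markov kernel that takes $Z$ to $Z^*$. For $h\in\cH$ and $t_n=(1-\rho_n)/(\sqrt n\rho_n)$,
\[
\mathcal D\,\Bn(u+h/\sqrt n)=\int\Bn\bigl((1-\rho_n)u+\rho_n(g+t_nh)\bigr)\,\Prob(\mathrm dg).
\]
Write $h$ as a finite sum $\sum_kz_kp_k$. Adding $t_nh$ to $g$ shifts $\zeta_k$ by $t_nz_k/\mu_k$. This changes the law of $(\zeta_k)$ by at most $t_n\sum_k|z_k|/\mu_k$ in total variation norm. Since $t_n\to0$,
\[
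\|\mathcal D\,\Bn(u+h/\sqrt n)-\mathcal D\,\Bn(u)\|_1\to0,
\]
with a bound that depends neither on $u$ nor on $\X$.

Let $\mathsf E_n=\Pn-\sum_j\pi_{nj}\Bn(u+h_j/\sqrt n)$ be the error in Theorem~\ref{thm:mix}. Comparing total masses gives $|1-\sum_j\pi_{nj}|\le\|\mathsf E_n\|_1$. Markov kernels contract the norm of signed measures, so
\[
\|\mathcal D\,\Pn-\mathcal D\,\Bn(u)\|_1\le2\|\mathsf E_n\|_1+K_\varepsilon\sum_{j=1}^J\|\mathcal D\,\Bn(u+h_j/\sqrt n)-\mathcal D\,\Bn(u)\|_1.
\]
The right side has mean at most $2\varepsilon+o(1)$, which proves the theorem.

For the corollary, each left side is the mean of a bounded function of $(\X,Z^*)$. Up to $o(1)$, it is therefore the average over $g$ of the same mean under $\Prob_w$, where $w=(1-\rho_n)u+\rho_ng$. Since $w\in\cU$ and $\|w-u\|_\infty\le\rho_n$, all three inequalities follow.\hfill\qed

\subsection*{Proof of Proposition~\ref{pro:converse}}

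Let $p=1/(1+\varepsilon)$, and note that $u$ is continuous by Scheff\'e's lemma. Fix $s_0\in\cS$. Multiply $c(s_0,\cdot)$ by smooth cutoffs with values in $[0,1]$, compactly supported in $(s_0+\tau,1)$ and in $(0,s_0+\tau)$. Choose them to retain more than a fraction $p$ of the mass on each side, and normalize to obtain densities $k^+$ and $k^-$. By continuity, for all $s$ near $s_0$, their supports lie above and below $s+\tau$, respectively, and
\begin{equation}
\label{eq:minor}
p\{u(s)k^++(1-u(s))k^-\}\le c(s,\cdot).
\end{equation}
Cover $\cS$ by finitely many such neighborhoods, with densities $k_j^\pm$ and a subordinate smooth partition of unity $e_j$. Then $k_s^\pm=\sum_je_j(s)k_j^\pm$ have the same two properties for every $s\in\cS$. Choose $\eta$ so that $u\pm(1+\varepsilon)\eta\in[0,1]$ on $\cS$.

Given $U=s\notin\cS$, draw $V$ from $c(s,\cdot)$. Given $U=s\in\cS$, with probability $p$ draw $V$ from $k_s^+$ if the trial is a success and from $k_s^-$ if it is a failure. With probability $1-p$, draw $V$ from the normalized difference of the two sides of \eqref{eq:minor} for $k_s^\pm$. The resulting joint density is
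\[
c(s,v)+\Delta(s)\sum_je_j(s)\{k_j^+(v)-k_j^-(v)\}.
\]
Its integral over $s$ is one because $\int\Delta e_j=0$. Its integral over $v>s+\tau$ is $u(s)+\Delta(s)$.\hfill\qed

\subsection*{Proof of Proposition~\ref{pro:sharp}}

Here $(R_i)$ is a uniform permutation and $u(s)=1-s$. Direct counting gives $\E Z_i=1-s_i$ and, for $i<j$,
\[
\Cov(Z_i,Z_j)=-\frac{i(n-j)}{n^2(n-1)}.
\]
Hence $\Var\sum_iZ_i=(n+1)/12$. The combinatorial central limit theorem (Hoeffding, 1951) implies that $\sum_id_n(i,R_i)$ is asymptotically normal whenever the array $d_n$ is uniformly bounded and the variance is of order $n$. This gives the first limit. The second follows from Lindeberg's theorem and $\int_0^1s(1-s)\,\mathrm ds=1/6$.

If $\sqrt n\rho_n$ is bounded, every subsequence has a further subsequence along which $\sqrt n\rho_n\to\rho<\infty$. Given $(Z,g)$, the sum $n^{-1/2}\sum_i(Z_i^*-Z_i)$ has mean $\rho_nn^{-1/2}\sum_i\{g(s_i)-Z_i\}$ and variance at most $\rho_n$. Under both $\Pn$ and $\Bn(u)$, it therefore equals $\rho(\int g-1/2)+o_p(1)$. After randomization, the two limit laws are $N(0,1/12)$ and $N(0,1/6)$, each convolved with the same bounded distribution. Their variances differ, so the total variation distance cannot tend to zero along any subsequence.\hfill\qed

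\end{document}
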